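# Tight Conditional Hardness for Channel Allocation and Edge Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximability of two problems in which $m$ requests, each a set of at most $w$ out of $n$ topics, must be served by broadcast channels. *Channel Allocation* fixes the number of channels and minimizes the largest load. *Edge Partitioning* allows $k$ requests per channel and minimizes the total load. The known algorithms have polynomial approximation ratios, while the published hardness results rule out only small constants.

Assuming the planted dense subhypergraph conjecture, we show that for every fixed $w\ge2$ neither problem can be approximated within $n^{(\sqrt w-1)/(\sqrt w+1)-\epsilon}$. Together with known algorithms, our bounds determine three optimal exponents under this conjecture: $n^{3-2\sqrt2}$ for both problems on graphs, $m^{1/4}$ for both problems with requests of unrestricted size, and $k^{1-1/w}$ for Edge Partitioning with fixed $w$. The main step is an unconditional reduction. An algorithm that certifies that a random hypergraph cannot be *covered* by small dense sets yields an algorithm that detects a *single* planted set of nearly the same size and density.

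## 1 Introduction

In many packing problems the objects overlap, so that objects placed together share space. Gandhi, Khuller, Srinivasan and Wang [13] studied two such problems in broadcast systems, where users with similar interests can listen to the same channel. They obtained ratios of about $n^{(w-1)/(w+1)}$, and their strongest hardness result is a constant close to 1. We show that polynomial ratios are unavoidable under a standard average-case conjecture, and in several main cases we find the exact exponent.

**Problems and Results.** An instance has $n$ topics and $m$ distinct requests, each a set of at most $w$ topics. We view it as a hypergraph with topics as vertices and requests as edges. A channel is a set of topics, and its *load* is its size. Every request must be assigned to a channel that contains it.

- In *Channel Allocation* (CHA) there are $k$ channels, and the maximum load is minimized.
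- In *Edge Partitioning* (EP) at most $k$ requests are assigned to each channel, and the total load is minimized.
- In the *printed circuit board* problem (PCB) of Daskin et al. [9], each load must be at most a given capacity, and the total load is minimized.

The parameter $k$ and the capacity are part of the input. Approximation algorithms run in polynomial time and may be randomized, with success probability at least $2/3$.

Our assumption, $\mathrm{PDS}_w$, is stated in Section 2.1. It says that a small random subhypergraph planted in a random $w$-uniform hypergraph cannot be detected efficiently below the log-density threshold. Put
$$\theta_w=\frac{\sqrt w-1}{\sqrt w+1},\qquad\text{so that }\ \theta_2=3-2\sqrt2\approx0.172 .$$

**Theorem 1.1** *Fix $w\ge2$ and $\epsilon>0$, and assume $\mathrm{PDS}_w$. On requests of size $w$, no algorithm approximates*

*(a) CHA or EP within $n^{\theta_w-\epsilon}$;*

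*(b) CHA or EP within $m^{(w-1)/(4w)-\epsilon}$;*

*(c) EP within $k^{1-1/w-\epsilon}$;*

*(d) PCB within $n^{(w-1)/4-\epsilon}$.*

In the following cases these bounds are tight, up to an arbitrarily small constant in the exponent. The upper bounds follow from the cited algorithms, directly or by greedy covering (Sections 3 and 4).

| Problem | Request size | Threshold | Assumption | Algorithm used |
|---|---|---|---|---|
| CHA, EP | 2 | $n^{3-2\sqrt2}$ | $\mathrm{PDS}_2$ | [5] |
| CHA, EP | unrestricted | $m^{1/4}$ | $\mathrm{PDS}_w$ for all $w$ | [6] |
| EP | any fixed $w$ | $k^{1-1/w}$ | $\mathrm{PDS}_w$ | [13, 14] |
| PCB | 2 | $n^{1/4}$ | $\mathrm{PDS}_2$ | [3] |

For $w\ge3$ we do not give algorithms matching (a) or (d). All our lower bounds rest on the conjecture; they are not NP-hardness results.

The difficulty is that a planted set contains a tiny fraction of the edges, so it hardly affects the cost of covering all of them. A cheap instance must consist almost entirely of dense pieces, and such an instance could be much easier. Planting many sets does not by itself solve the problem, since their union can be told from a random hypergraph by simple statistics.

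We instead use the union as a *pool*, and select edges from it one at a time so that a given test treats the selection as random. This succeeds unless an efficient algorithm can name a large set of potential edges that the planted sets mostly miss. We show that such an algorithm would detect a single planted set. The argument needs a small fraction of truly random edges in the pool, and these are expensive to cover. We eliminate them by applying the same construction to them, for a constant number of levels.

**Related Work.** Goldschmidt et al. [14] proved EP NP-hard on graphs and gave an $O(\sqrt k)$-approximation. The ratio $O(k^{1-1/w})$ for hypergraphs is in [13], which also shows that CHA is NP-hard for $w=2$ and MAX-SNP hard for $w\ge4$. Amini, Pérennes and Sau [1] rule out approximation schemes for related traffic grooming problems.

Both problems reduce to *Minimum $p$-Union* (MpU), which asks for a given number of edges with the smallest union. MpU has ratio $O(n^{3-2\sqrt2+\epsilon})$ on graphs [5], $\tilde O(n^{2/5})$ for $w=3$ [4], and $O(m^{1/4+\epsilon})$ in general [6]. The exponents in Theorem 1.1 are those that the log-density framework [3, 5, 6, 7] predicts for finding *one* dense set. Our contribution is to transfer them to covering problems without loss. Chuzhoy et al. [8] relate Densest $k$-Subgraph to two partitioning problems, but those problems do not require all edges to be covered.

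Several of our ingredients have precedents.

- Adding further planted sets to a planted instance, and then using symmetry, appears in Dughmi [11]; see also [16].
- Proving hardness of certification by a computationally *quiet* planting is the approach of [2]. Kothari et al. [16] apply it to colorings, against low-degree polynomials.
- Nagda and Raghavendra [19] modify the planted clique distribution to make it harder to detect.
- Our selection rule is a form of the method of conditional expectations, close in spirit to the online tampering algorithms of [12].
- We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [18].

Proofs not given in the text are in the Appendix.

## 2 The Channel Allocation Problem

Section 2.1 states the assumption and the main theorem. We describe the reduction in Section 2.2, analyze it in Section 2.3, and derive the approximation gaps in Section 2.4.

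### 2.1 The Assumption

Fix $w\ge2$. Let $U$ be the family of all $w$-subsets of $[n]$, and let $U[S]$ consist of those contained in $S$. A hypergraph is a subset of $U$. The distribution $\mathcal G(p)$ includes each member of $U$ independently with probability $p$.

Call a triple $(a,b,\ell)$ of rationals *admissible* if
$$1<b<a<w,\qquad 0<\ell<\tfrac12,\qquad \ell(w-b)<w-a .$$
Put $p=n^{a-w}$ and $q=n^{-\ell(w-b)}$. The last condition says that $p=o(q)$.

The *planted distribution* $\mathcal P$ puts each vertex into a hidden set $S$ independently with probability $n^{\ell-1}$. It then includes each member of $U[S]$ with probability $q$ and each other member of $U$ with probability $p$, independently. Typically there are $\Theta(n^a)$ edges in all, and $\Theta(|S|^b)$ of them lie in $S$. An algorithm *detects* if it distinguishes $\mathcal P$ from $\mathcal G(p)$ with both error probabilities tending to 0.

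**Conjecture 2.1 ($\mathrm{PDS}_w$)** *For every admissible triple, no randomized polynomial-time algorithm detects.*

This is the random planted form of the log-density conjecture, which goes back to [3]. It is stronger than the form in [5, 6], where the dense instance is adversarial. Dhawan, Mao and Wein [10, Theorem 2.2] prove that, for these distributions and every admissible triple, polynomials of degree $n^{o(1)}$ do not even weakly separate them. For related sum-of-squares lower bounds see [15].

As in [13], an *$(L,K)$ solution* consists of at most $K$ channels, each of load at most $L$, that together contain every edge.

**Theorem 2.2** *Let $(a,b,\ell)$ be admissible and let $\delta>0$ be rational. Put $L=\lfloor2n^\ell\rfloor$ and $K=\lceil n^{a-\ell b+\delta}\rceil$. Suppose that a randomized polynomial-time test $T$ has the following properties for all large $n$:*

*(i) it accepts $G\sim\mathcal G(p)$ with probability at least $3/5$;*

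*(ii) it accepts each hypergraph that has an $(L,K)$ solution with probability at most $1/3$.*

*Then some randomized polynomial-time algorithm detects for the triple $(a,b,\ell)$.*

Covering $\Theta(n^a)$ edges by sets like the planted one takes $\Omega(n^{a-\ell b})$ sets. So the theorem loses only a factor $O(n^\delta)$.

### 2.2 Reduction

Throughout, $n$ is sufficiently large, and hidden constants may depend on the fixed parameters. We assume exact sampling; rounding probabilities to polynomially many bits changes the final algorithm negligibly.

Condition the hidden set on $n^\ell/2\le|S|\le2n^\ell$, and call the resulting distribution $\mathcal S$. This changes $\mathcal P$ by $o(1)$ in total variation, so we use the conditioned version from now on. We need only these size bounds, efficient sampling, and invariance under permutations of $[n]$. The proof therefore also applies to a planted set of fixed size.

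Fix a rational $\sigma>0$ with $4\sigma<\min\{\delta,\ w-a-\ell(w-b)\}$, and put
$$\eta=n^{-\sigma},\qquad N=\lceil n^{a-\ell b+4\sigma}\rceil,\qquad J=\lceil \ell b/\sigma\rceil,\qquad \beta_0=\frac1{\eta N},\qquad \xi=n^{-5w}.$$
Note that $J$ is a constant. Let $p_j=\eta^jp$ for $0\le j\le J$. For $0\le j<J$ let
$$r_j=\frac{\eta^{j+2}(q-p)}{1-p_{j+1}},\qquad \lambda_j=-|U|\ln(1-p_j),\qquad M_j=\lceil2\lambda_j\rceil .$$
The following estimates are immediate, for every $S$ in the support of $\mathcal S$:
$$r_j\,|U[S]|=\Omega(\eta^{j+2}n^{\ell b}),\qquad M_j=\Theta(\eta^jn^a),\qquad N\,(2n^{\ell-1})^w\le1. \tag{1}$$
In particular $N\le n^w$ and $M_j\le n^w$. Also $\lambda_j\to\infty$, because $\eta^j\ge n^{-\ell b}$ for $j<J$.

**Pools.** A *level-$j$ piece* is a pair $(S,H)$, where $S\sim\mathcal S$ and $H$ includes each member of $U[S]$ independently with probability $r_j$. A *level-$j$ pool* is a hypergraph
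$$W=Z\cup H_1\cup\dots\cup H_N,$$
where $Z\sim\mathcal G(p_{j+1})$ and the level-$j$ pieces $(S_c,H_c)$ are all independent. An algorithm that is given $W$ sees only this set of edges.

**Tests.** We define tests $T_0,\dots,T_J$, starting from $T_0=T$. Suppose $T_j$ has been defined and write $M=M_j$. For $x_1,\dots,x_M\in U$ let
$$F(x_1,\dots,x_M)=\Pr\big[T_j\text{ accepts }\{x_1,\dots,x_{\min(\nu,M)}\}\big],$$
where $\nu$ is Poisson with mean $\lambda_j$. The following procedure selects edges so as to keep the conditional expectation of $F$ high.

**SELECT$_j(W)$**

1. Give each edge of $W$ an independent uniform label in $\{1,\dots,M\}$.
2. For $i=1$ to $M$:
   - (a) For each $e\in U$, estimate
   $$f_i(e)=\mathbf E\,F(x_1,\dots,x_{i-1},e,u_{i+1},\dots,u_M),$$
   where the $u$'s are independent and uniform in $U$. Use enough fresh samples that, with probability at least $1-2^{-n}$, all the estimates $\hat f_i(e)\in[0,1]$ have error at most $\xi$.
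   - (b) Order $U$ by decreasing $\hat f_i$, breaking ties by a fixed rule.
   - (c) With probability $\beta_0$, make a *free step*: let $x_i$ be the first element of $U$. Otherwise let $x_i$ be the first element of $U$ that is an edge of $W$ with label at most $i$. If there is none, let $x_i=\{1,\dots,w\}$.
3. Draw a fresh $\nu$ and return $\{x_1,\dots,x_{\min(\nu,M)}\}$.

On input $Z$, the test $T_{j+1}$ draws $N$ level-$j$ pieces and runs $T_j$ on
$$\mathrm{SELECT}_j(Z\cup H_1\cup\dots\cup H_N).$$
It makes polynomially many calls to $T_j$. As $J$ is constant, all these tests run in polynomial time.

### 2.3 Analysis

First, the selection adds few edges of its own.

**Lemma 2.3** *Uniformly over all inputs $W$, with probability $1-o(1)$ the output of $\mathrm{SELECT}_j(W)$ has at most $N$ edges outside $W$.*

Next we identify what could make the selection fail. For a pool with sets $S_1,\dots,S_N$, and for $A\subseteq U$, put
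$$\beta(A)=\frac{|A|}{|U|},\qquad X_c(A)=\frac{|A\cap U[S_c]|}{|U[S_c]|}.$$
For a fixed $A$ we have $\mathbf E X_c(A)=\beta(A)$. Say that $A$ is *starved* if
$$\beta(A)\ge\beta_0\qquad\text{and}\qquad\sum_{c=1}^NX_c(A)\le\eta N\beta(A).$$
Starved sets exist: the complement of $\bigcup_cU[S_c]$ is one. The next lemma shows that finding one, even with small probability, is enough to detect.

**Lemma 2.4** *Let $0\le j<J$, and let $\mathcal A$ be a randomized polynomial-time algorithm that maps hypergraphs to subsets of $U$. There is a randomized polynomial-time test $D$ with the following properties.*

*(i) $D$ accepts $\mathcal G(p)$ with probability $1-o(1)$.*

*(ii) For every large $n$ at which $D$ accepts $\mathcal P$ with probability at least $1/\ln n$, a level-$j$ pool $W$ satisfies $\Pr[\mathcal A(W)\text{ is starved}]\le n^{-3w}$.*

Let $A_{i,s}$ consist of the first $s$ elements of $U$ in the order used in iteration $i$ of $\mathrm{SELECT}_j$. Let $\mathcal A_j$ be the algorithm that runs $\mathrm{SELECT}_j(W)$ and outputs $A_{i,s}$ for uniformly random $i\in[M]$ and $s\in[|U|]$.

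**Lemma 2.5** *Suppose that $\Pr[\mathcal A_j(W)\text{ is starved}]\le n^{-3w}$ for a level-$j$ pool $W$. Then*
$$\Pr[T_{j+1}\text{ accepts }\mathcal G(p_{j+1})]\ \ge\ \Pr[T_j\text{ accepts }\mathcal G(p_j)]-o(1).$$

**Proof of Theorem 2.2** Let $D_j$ be the test that Lemma 2.4 gives for $\mathcal A_j$. Let $D$ run $D_0,\dots,D_{J-1}$ and accept if all of them accept. Then $D$ accepts $\mathcal G(p)$ with probability $1-o(1)$. It suffices to show that, for all large $n$, it accepts $\mathcal P$ with probability less than $1/\ln n$.

Suppose this fails for infinitely many $n$, and consider only those $n$. Each $D_j$ then accepts $\mathcal P$ with probability at least $1/\ln n$. Applying Lemmas 2.4 and 2.5 at each of the $J$ levels gives
$$\Pr[T_J\text{ accepts }\mathcal G(p_J)]\ge3/5-o(1). \tag{2}$$

Now unfold the definition of $T_J$. Starting from $Z_J\sim\mathcal G(p_J)$, it computes, for $j=J-1,\dots,0$,
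$$Z_j=\mathrm{SELECT}_j\big(Z_{j+1}\cup H^j_1\cup\dots\cup H^j_N\big),$$
where the $(S^j_c,H^j_c)$ are level-$j$ pieces. Its answer is that of $T$ on $Z_0$, with fresh coins.

We have $\mathbf E|Z_J|\le\eta^Jn^a\le n^{a-\ell b}=o(N)$. By Markov's inequality and Lemma 2.3, with probability $1-o(1)$ all but at most $(J+1)N$ edges of $Z_0$ lie inside one of the $JN$ sets $S^j_c$. Use one channel for each of these sets and one for each remaining edge. Every load is at most $L$, and $(2J+1)N\le K$. So $Z_0$ has an $(L,K)$ solution with probability $1-o(1)$.

By property (ii), $T_J$ accepts with probability at most $1/3+o(1)$. This contradicts (2). ∎

### 2.4 Hardness of Approximation

To obtain the test $T$ from an approximation algorithm, we need random instances to be expensive.

**Lemma 2.6** *Let $s_0=n^{(w-a)/(w-1)}$. With probability $1-o(1)$, a hypergraph $G\sim\mathcal G(p)$ satisfies $n^a/(2\,w!)\le|G|\le n^a$, and every set of $s\le s_0$ vertices contains at most $3s\ln n$ edges.*

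Call an admissible triple *sparse* if $\ell b\le(w-a)/(w-1)$, that is, if $n^{\ell b}\le s_0$. For such a triple, $n^{\ell b}$ edges need about $n^{\ell b}$ vertices in a random instance, but only about $n^\ell$ in a planted set. The gap is therefore about $n^{\ell(b-1)}$.

**Lemma 2.7** *For every $\epsilon>0$, each of the following inequalities holds for some sparse triple:*

*(i) $\ell(b-1)>\theta_w-\epsilon$;*

*(ii) $\ell(b-1)>a\left(\frac{w-1}{4w}-\epsilon\right)$;*

*(iii) $\ell(b-1)>\ell b\left(1-\frac1w-\epsilon\right)$.*

**Theorem 2.8** *Assume $\mathrm{PDS}_w$ and let $\epsilon>0$. CHA with requests of size $w$ cannot be approximated within $n^{\theta_w-\epsilon}$, or within $m^{(w-1)/(4w)-\epsilon}$.*

The gap is larger when the load is a hard constraint.

**Theorem 2.9** *Assume $\mathrm{PDS}_w$ and let $\epsilon>0$. PCB with requests of size $w$ cannot be approximated within $n^{(w-1)/4-\epsilon}$.*

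## 3 Instances with Small or Unrestricted Set-Size

We now match the lower bounds at both ends of the range of $w$. We use the following published results, each valid in polynomial time for every fixed $\epsilon>0$.

- MpU on graphs has an $O(n^{3-2\sqrt2+\epsilon})$-approximation [5].
- MpU on arbitrary set systems has an $O(m^{1/4+\epsilon})$-approximation [6].
- Densest $k$-Subgraph, which asks for $k$ vertices inducing the most edges, has an $O(n^{1/4+\epsilon})$-approximation [3].

The next lemma is the standard greedy argument, as in [13].

**Lemma 3.1** *Suppose MpU can be approximated within $\rho$ on every subfamily of the requests. Then CHA and EP can be approximated within $\rho(2+\ln m)$. For graphs, the same holds for PCB with Densest $k$-Subgraph in place of MpU.*

When $w=2$, requests of size one can be served separately, at an extra cost of at most the optimum. Combining Lemma 3.1 with Theorems 2.8 and 2.9, and letting $w$ grow for the last part, gives the following.

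**Theorem 3.2** *Let $\epsilon>0$.*

*(a) CHA with $w=2$ has an $O(n^{3-2\sqrt2+\epsilon})$-approximation. Under $\mathrm{PDS}_2$ it has no $n^{3-2\sqrt2-\epsilon}$-approximation.*

*(b) PCB with $w=2$ has an $O(n^{1/4+\epsilon})$-approximation. Under $\mathrm{PDS}_2$ it has no $n^{1/4-\epsilon}$-approximation.*

*(c) CHA with unrestricted requests has an $O(m^{1/4+\epsilon})$-approximation. If $\mathrm{PDS}_w$ holds for all $w$, it has no $m^{1/4-\epsilon}$-approximation.*

## 4 The Edge-Partitioning Problem

### 4.1 Hardness of approximation

An $(L,K)$ solution becomes a cheap edge partition once its overfull channels are split. So Theorem 2.2 applies to EP as well.

**Theorem 4.1** *Assume $\mathrm{PDS}_w$ and let $\epsilon>0$. EP with requests of size $w$ cannot be approximated within any of*
$$n^{\theta_w-\epsilon},\qquad m^{(w-1)/(4w)-\epsilon},\qquad k^{1-1/w-\epsilon}.$$

This completes Theorem 1.1. By Lemma 3.1, parts (a) and (c) of Theorem 3.2 also hold for EP.

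The third bound is matched by giving each request its own channel. That solution costs at most $wm$. For fixed $w$, any $y\le k$ distinct requests contain $\Omega(y^{1/w})=\Omega(y/k^{1-1/w})$ topics, so the ratio is $O(k^{1-1/w})$ [13]. In particular, under $\mathrm{PDS}_2$ the exponent in the $O(\sqrt k)$ ratio of [14] cannot be lowered.

### 4.2 Distributed algorithms for the graph case

A distributed $O(n^{1/3})$-approximation with polylogarithmically many rounds is given in [13]. The processors sit at the vertices, know $n$ and $k$, and exchange messages with their neighbors in each round. If message sizes are unrestricted and local computation is polynomial, we obtain the optimal exponent in this model too.

**Theorem 4.2** *Let $\epsilon>0$. With unrestricted message sizes and polynomial local computation, EP on graphs has a randomized $O(n^{3-2\sqrt2+\epsilon})$-approximation in $O(\log^2n)$ rounds. Under $\mathrm{PDS}_2$, no algorithm with polynomial local computation achieves $n^{3-2\sqrt2-\epsilon}$, even in polynomially many rounds.*

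## 5 Appendix

### Proof of Lemma 2.3

An output edge outside $W$ either comes from a free step or equals $\{1,\dots,w\}$. By (1), the expected number of free steps is $M\beta_0=O(n^{\ell b})$, whatever $W$ is. Since $\ell b<a/2$, we have $\ell b<a-\ell b$, so this expectation is $o(N)$. Markov's inequality finishes the proof. ∎

### A resampling inequality

Given a hypergraph $G$, form its *resampling* $G'$ as follows. Independently for each $e\in U$, keep the status of $e$ with probability $\eta$. Otherwise decide it afresh, including $e$ with probability $p$. If $G\sim\mathcal G(p)$, then also $G'\sim\mathcal G(p)$.

Write $(Rh)(G)=\mathbf E[h(G')\mid G]$ and $\|h\|_u=(\mathbf Eh^u)^{1/u}$, with the norm taken under $\mathcal G(p)$. Applied to this product measure, [18, Corollary 1.11] states that for every strictly positive $h$ and all $v<u<1$,
$$\eta\le\frac{1-u}{1-v}\quad\Longrightarrow\quad\|Rh\|_v\ge\|h\|_u. \tag{3}$$
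The condition does not depend on $p$.

**Claim 5.1** *Let $h$ take values in $[0,1]$ and have mean $\psi>0$ under $\mathcal G(p)$. For large $n$,*
$$\Pr_{G\sim\mathcal G(p)}\big[(Rh)(G)<\psi/2\big]\le2^{-\ln^2n}/\psi .$$

**Proof** Put $s=\ln^2n$, $u=s/(s+1)$ and $v=-s$. Then $(1-u)/(1-v)=(s+1)^{-2}\ge\eta$. Since $h^u\ge h$, for every $\kappa>0$ we have $\|h+\kappa\|_u\ge\psi^{(s+1)/s}$. By (3),
$$\mathbf E\,(Rh+\kappa)^{-s}\le\psi^{-(s+1)}.$$
Markov's inequality bounds the probability in the claim by $(\psi/2+\kappa)^s\psi^{-(s+1)}$. Let $\kappa\to0$. ∎

### Proof of Lemma 2.4

The idea is that the chance of finding a starved set must grow by a polynomial factor whenever one more piece is added to the pool. This cannot continue for long unless the chance was tiny to begin with.

*Symmetry.* Replace $\mathcal A(W)$ by $\pi^{-1}\mathcal A(\pi W)$, where $\pi$ is a uniformly random permutation of $[n]$. The joint law of the pool and its sets $S_c$ is permutation invariant, so this does not change the probability of a starved output. After the replacement, the joint law of the pool, its sets and the output is permutation invariant, for any number of pieces.

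*Larger pools.* Let $t^*=\lceil10w/\sigma\rceil$. For $0\le t\le t^*$, let $\mathbf E_t$ denote expectation over a level-$j$ pool $W$ built from $N+t$ pieces, and over $A=\mathcal A(W)$. Let $\mathcal E_t$ be the event
$$\beta(A)\ge\beta_0\quad\text{and}\quad\sum_{c=1}^{N+t}X_c(A)\le\eta N\beta(A)+t. \tag{4}$$
Put $\psi_t=\mathbf E_t[\beta(A)\mathbf 1_{\mathcal E_t}]$. The probability that we want to bound is at most $\psi_0/\beta_0\le n^w\psi_0$.

*An experiment.* Given a hypergraph $G$ and $t<t^*$, do the following.

1. Form the resampling $G'$ of $G$.
2. Keep each edge of $G'$ independently with probability $\eta^{j+1}$, obtaining $G''$.
3. Draw $N+t$ level-$j$ pieces and compute $A=\mathcal A(G''\cup H_1\cup\dots\cup H_{N+t})$.
4. Output $A$ if (4) holds, and $\emptyset$ otherwise.

This takes polynomial time, since (4) involves only the sets drawn in step 3. Let $g_t(e,G)$ be the probability that $e$ belongs to the output.

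*The experiment on a random input.* If $G\sim\mathcal G(p)$, then $G''\sim\mathcal G(p_{j+1})$, so step 3 builds a pool with $N+t$ pieces. Hence the average of $\mathbf E\,g_t(e,G)$ over $e\in U$ is $\psi_t$. By symmetry, $\mathbf E\,g_t(e,G)=\psi_t$ for every $e$.

Moreover $g_t(e,\cdot)=Rh$, where $h(G')\in[0,1]$ is the probability that steps 2–4 output a set containing $e$. The function $h$ also has mean $\psi_t$. By Claim 5.1 and a union bound, with probability $1-o(1)$,
$$g_t(e,G)\ge\psi_t/2\qquad\text{for all }e\in U\text{ and all }t<t^*\text{ with }\psi_t\ge\xi. \tag{5}$$

*The experiment on a planted input.* Let $G\sim\mathcal P$ have hidden set $S$. Given $S$, the edges of $G''$ are independent. Outside $U[S]$ they appear with probability $p_{j+1}$. Inside $U[S]$ they appear with probability
$$\eta^{j+1}\big(p+\eta(q-p)\big)=p_{j+1}+(1-p_{j+1})r_j .$$
So $G''$ is distributed exactly as the union of $\mathcal G(p_{j+1})$ with an independent level-$j$ piece on $S$. Step 3 therefore builds a pool with $N+t+1$ pieces, where $S_{N+t+1}=S$.

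Since $X_{N+t+1}(A)\le1$, condition (4) for the first $N+t$ sets implies $\mathcal E_{t+1}$. The pieces are exchangeable, and both the pool and the event $\mathcal E_{t+1}$ are symmetric in them. Thus
$$
\begin{aligned}
\mathbf E_{\mathcal P}\bigg[\frac1{|U[S]|}\sum_{e\in U[S]}g_t(e,G)\bigg]
&\le\mathbf E_{t+1}\big[X_{N+t+1}(A)\,\mathbf 1_{\mathcal E_{t+1}}\big]\\
&=\mathbf E_{t+1}\bigg[\frac{\mathbf 1_{\mathcal E_{t+1}}}{N+t+1}\sum_{c=1}^{N+t+1}X_c(A)\bigg]\\
&\le(t+2)\,\eta\,\psi_{t+1}.
\end{aligned}\tag{6}
$$
For the last step, on $\mathcal E_{t+1}$ we have $\eta N\beta(A)\ge\eta N\beta_0=1$, so the sum is at most $(t+2)\eta N\beta(A)$.

*The test.* On input $G$, the test $D$ estimates all $g_t(e,G)$ and all $\psi_t$, for $e\in U$ and $t<t^*$, by sampling. With polynomially many samples, all errors are at most $\xi$ except with probability $2^{-n}$. The test accepts if
$$\hat g_t(e,G)\ge\hat\psi_t/2-2\xi\qquad\text{for all }e\text{ and }t.$$

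Suppose the estimates are accurate. If $\psi_t<\xi$, the right side is negative and the inequality holds. For the other $t$ it follows from (5). This proves (i).

For (ii), suppose $D$ accepts $\mathcal P$ with probability at least $1/\ln n$. Then, with probability at least $1/(2\ln n)$, a planted $G$ satisfies $g_t(e,G)\ge\psi_t/2-4\xi$ for all $e$ and $t$. Since $g_t\ge0$, inequality (6) gives
$$\frac{\psi_t/2-4\xi}{2\ln n}\le(t+2)\,\eta\,\psi_{t+1}.$$
Hence, for large $n$ and all $t<t^*$,
$$\psi_t\le n^{-\sigma/2}\psi_{t+1}+8\xi .$$
Iterating, and using $\psi_{t^*}\le1$, we get $\psi_0\le n^{-\sigma t^*/2}+16\xi\le17\xi$. The probability of a starved output is therefore at most $17n^w\xi\le n^{-3w}$. ∎

### Proof of Lemma 2.5

On input $\mathcal G(p_{j+1})$, the test $T_{j+1}$ applies $\mathrm{SELECT}_j$ to a level-$j$ pool $W$. Its acceptance probability is $\mathbf E\,F(x_1,\dots,x_M)$.

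The set formed by $\nu$ independent uniform elements of $U$ has distribution exactly $\mathcal G(p_j)$, by the choice of $\lambda_j$. Also $\Pr[\nu>M]=o(1)$, since $\lambda_j\to\infty$. For independent uniform $u_1,\dots,u_M$ we thus have
$$\mathbf E\,F(u_1,\dots,u_M)\ge\Pr[T_j\text{ accepts }\mathcal G(p_j)]-o(1). \tag{7}$$
It remains to compare $\mathbf E\,F(x_1,\dots,x_M)$ with the left side of (7).

*Bad iterations.* Let $d_e$ be the number of sets $S_c$ that contain $e$. Each $S_c$ contains $e$ with probability at most $(2n^{\ell-1})^w$, which is at most $1/N$ by (1). So $\Pr[d_e\ge y]\le1/y!$ for every positive integer $y$. Hence $\max_ed_e\le\ln n$ except with probability $n^{-\omega(1)}$.

Call iteration $i$ *bad* if one of the following holds:

- $\max_ed_e>\ln n$;
- an estimate made in iteration $i$ has error more than $\xi$;
- some $A_{i,s}$ is starved.

By the hypothesis on $\mathcal A_j$,
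$$\sum_{i=1}^M\Pr[i\text{ is bad}]\le M\big(n^{-\omega(1)}+2^{-n}\big)+M|U|\,n^{-3w}=o(1). \tag{8}$$

*One iteration.* Fix $i$. Condition on the sets $S_c$, on the edges of $W$ with labels below $i$ together with their labels, on $x_1,\dots,x_{i-1}$, and on the estimates $\hat f_i$. These data determine whether $i$ is bad. Suppose it is not.

Given only the sets $S_c$, the states of the elements $e\in U$ (absent, or present with a label) are independent. The probability $\mu_e$ that $e$ is present is at least $r_j$ when $d_e\ge1$. Thus $\mu_e\ge r_jd_e/\ln n$.

The values $x_1,\dots,x_{i-1}$ and $\hat f_i$ depend only on the edges with labels below $i$ and on independent coins. So, under our conditioning, each $e$ that is not an edge with label below $i$ is an edge with label $i$, independently, with probability
$$\frac{\mu_e/M}{1-(i-1)\mu_e/M}\ge\frac{\mu_e}M .$$

Put $\Lambda=n^{\sigma/2}$. We claim that every prefix $A=A_{i,s}$ satisfies
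$$\Pr[x_i\in A]\ge\beta(A)-\exp(-\Lambda). \tag{9}$$
If $\beta(A)<\beta_0$, the free step alone gives this. Otherwise, since $A$ is not starved, (1) gives
$$\sum_{e\in A}\frac{\mu_e}M\ \ge\ \frac{r_j}{M\ln n}\sum_{c=1}^N|U[S_c]|\,X_c(A)
=\Omega\!\left(\frac{\eta^{j+2}n^{\ell b}\cdot\eta N\beta(A)}{\eta^jn^a\ln n}\right)
=\Omega\!\left(\frac{n^\sigma\beta(A)}{\ln n}\right).$$
For large $n$ this is at least $\Lambda\beta(A)$. So $A$ contains an edge of $W$ with label at most $i$ with probability at least
$$1-\exp(-\Lambda\beta(A))\ge\beta(A)\big(1-\exp(-\Lambda)\big),$$
where the inequality uses concavity. In that event $x_i\in A$, whether or not the step is free, because $A$ is a prefix. This proves (9).

For each $\tau\in[0,1]$, the set $\{e:\hat f_i(e)\ge\tau\}$ is empty or a prefix. Integrating (9) over $\tau$, and allowing for the estimation error, we obtain under our conditioning
$$\mathbf E\,f_i(x_i)\ \ge\ \frac1{|U|}\sum_{e\in U}f_i(e)-2\xi-\exp(-\Lambda).$$

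*Summing.* The average of $f_i$ over $U$ equals $f_{i-1}(x_{i-1})$ for $i\ge2$, and equals $\mathbf E\,F(u_1,\dots,u_M)$ for $i=1$. Also $f_M(x_M)=F(x_1,\dots,x_M)$. A bad iteration loses at most 1. Removing the conditioning and summing over $i$ gives
$$\mathbf E\,F(x_1,\dots,x_M)\ge\mathbf E\,F(u_1,\dots,u_M)-M\big(2\xi+\exp(-\Lambda)\big)-\sum_{i=1}^M\Pr[i\text{ is bad}].$$
The lemma follows from (7), (8) and $M\le n^w$. ∎

### Proof of Lemma 2.6

The number of edges is binomial with mean $(1+o(1))n^a/w!$, which gives the first statement.

A fixed set of $s\le s_0$ vertices contains a binomial number of edges, with mean at most $ps^w\le s$. Put $y=3s\ln n$. By the Chernoff bound, the set contains at least $y$ edges with probability at most $(3s/y)^y\le\exp(-y)=n^{-3s}$. There are at most $n^s$ such sets, and $\sum_{s\ge1}n^{-2s}=o(1)$. ∎

### Proof of Lemma 2.7

For a rational $a\in(1,w)$, take any rational $\ell$ with
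$$0<\ell<\ell^*(a):=\min\left\{\frac12,\ \frac{w-a}{(w-1)a}\right\}.$$
Then $(a,b,\ell)$ is admissible and sparse for every rational $b<a$ close enough to $a$. So $\ell(b-1)$ can be made arbitrarily close to $\ell^*(a)(a-1)$.

(i) Let $a\to\sqrt w$. Then $\ell^*(a)\to1/(\sqrt w+1)$, so $\ell^*(a)(a-1)\to\theta_w$.

(ii) Take $a=2w/(w+1)$. Then $\ell^*(a)=1/2$ and $\ell^*(a)(a-1)/a=(w-1)/(4w)$.

(iii) The inequality is equivalent to $1/b<1/w+\epsilon$. It holds when $a$ and $b$ are close to $w$. ∎

### Proof of Theorem 2.8

Fix a sparse triple and a small rational $\delta>0$. Let $L$ and $K$ be as in Theorem 2.2, and put $\rho=n^{\ell(b-1)-2\delta}$. Suppose that CHA has a $\rho$-approximation on instances with at most $n^a$ requests.

Define a test $T$ as follows. It rejects if $|G|>n^a$. Otherwise it runs the algorithm with $k=K$, and rejects exactly when the output is a feasible solution of maximum load at most $\rho L$. A hypergraph with an $(L,K)$ solution is rejected with probability at least $2/3$.

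Now let $G$ satisfy the conclusions of Lemma 2.6. In any solution with $K$ channels, some channel contains $\Omega(n^{\ell b-\delta})$ edges. Its load either exceeds $s_0\ge n^{\ell b}$ or is $\Omega(n^{\ell b-\delta}/\ln n)$. In both cases it exceeds $\rho L$, since $\rho L\le2n^{\ell b-2\delta}$. Hence $T$ accepts $\mathcal G(p)$ with probability $1-o(1)$. Theorem 2.2 now contradicts $\mathrm{PDS}_w$.

The bound in terms of $n$ follows from Lemma 2.7(i), with $\delta$ small enough. The bound in terms of $m$ follows from Lemma 2.7(ii) and $m\le n^a$. ∎

### Proof of Theorem 2.9

Take $a=(w+1)/2$, so that $s_0=n^{1/2}$. Choose $\ell<1/2$ close to $1/2$, then $b<a$ close to $a$, and then a small $\delta$. We can arrange that the triple is admissible and that $\rho=n^{\ell(b-1)-2\delta}$ exceeds $n^{(w-1)/4-\epsilon}$. Use the capacity $L=\lfloor2n^\ell\rfloor$, which is at most $s_0$.

If $G$ has an $(L,K)$ solution, its optimum is at most $KL$. A $\rho$-approximation then returns cost $O(n^{a-\delta})$ with probability at least $2/3$. If $G$ satisfies the conclusions of Lemma 2.6, every feasible solution costs at least $|G|/(3\ln n)=\Omega(n^a/\ln n)$.

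Let $T$ reject exactly when the algorithm returns a feasible solution of cost at most $n^{a-\delta/2}$. Then Theorem 2.2 applies and contradicts $\mathrm{PDS}_w$. ∎

### Proof of Lemma 3.1

In each case we open channels one at a time. Let $m'$ be the number of requests not yet served.

*CHA.* Some optimal channel contains at least $\lceil m'/k\rceil$ unserved requests. So the MpU algorithm finds that many whose union has size at most $\rho\cdot\mathrm{OPT}$. Open a channel for them. After at most $k\ln m+1$ steps, no request remains. Merge the channels into $k$ groups of at most $2+\ln m$ channels each.

*EP.* Restrict an optimal partition to the unserved requests. By averaging, some part has $y$ requests, where $1\le y\le k$, and at most $y\cdot\mathrm{OPT}/m'$ topics. Run the MpU algorithm for every $y\le\min(k,m')$, and open the channel with the least load per request. This costs at most $\rho\cdot\mathrm{OPT}/m'$ per request served. The total is at most $\rho\cdot\mathrm{OPT}\sum_{i=1}^m1/i$.

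*PCB.* Some optimal channel, of load $s\ge2$, contains at least $sm'/\mathrm{OPT}$ unserved edges. Run the Densest $k$-Subgraph algorithm for every size from 2 up to the smaller of $n$ and the capacity. Open the channel with the least load per newly served edge. The total is bounded as for EP. ∎

### Proof of Theorem 4.1

Fix a sparse triple and a small rational $\delta>0$. Put $k=\lfloor n^{\ell b}\rfloor$ and $\rho=n^{\ell(b-1)-2\delta}$. Suppose that EP has a $\rho$-approximation on instances with this $k$ and at most $n^a$ requests.

Let $G$ have at most $n^a$ edges and an $(L,K)$ solution. Assign each edge to one channel that contains it, and split each channel's edges into groups of at most $k$. This needs at most $K+n^a/k$ groups, each of load at most $L$. The optimum is therefore $O(n^{a-\ell(b-1)+\delta})$, and the algorithm returns cost $O(n^{a-\delta})$ with probability at least $2/3$.

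Now let $G$ satisfy the conclusions of Lemma 2.6, and consider a part with $y\le k$ edges and $s$ vertices. If $s\le s_0$, then $s\ge y/(3\ln n)$. Otherwise $s>s_0\ge k\ge y$. So every feasible solution costs at least $|G|/(3\ln n)=\Omega(n^a/\ln n)$.

Let $T$ reject exactly when $|G|>n^a$ or the algorithm returns a feasible solution of cost at most $n^{a-\delta/2}$. Theorem 2.2 then contradicts $\mathrm{PDS}_w$. The three bounds follow from the three parts of Lemma 2.7, using $m\le n^a$ and $k\le n^{\ell b}$ and taking $\delta$ small enough. ∎

### Proof of Theorem 4.2

The random-shift decomposition of [17] partitions the vertices into connected clusters in $O(\log n)$ rounds. With high probability every cluster has radius $O(\log n)$, and each edge joins different clusters with probability at most $1/2$. Run $O(\log n)$ independent phases of it. With high probability, every edge lies inside a cluster in some phase.

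In each phase, the center of each cluster collects the unassigned edges inside the cluster. It runs the sequential algorithm of Lemma 3.1, with the MpU algorithm of [5] and accuracy $\epsilon/2$, repeating it to make failure unlikely. It sends the assignment back, using fresh channels named by the phase, the center and an index. No channel ever receives more than $k$ edges.

The clusters of one phase are vertex-disjoint. Restricting a global optimum to each of them shows that their optima sum to at most $\mathrm{OPT}$. The total cost is therefore $O(n^{3-2\sqrt2+\epsilon/2}\log^2n)\cdot\mathrm{OPT}$, and the number of rounds is $O(\log^2n)$.

For the lower bound, a distributed algorithm with polynomial local computation and polynomially many rounds can be simulated in polynomial time. Theorem 4.1 applies to the simulation. ∎
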